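# Tight Bounds on Spare Capacity for Locally Private Facility Location, with and without Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfisterer, Hillebrand and Suppakitpaisarn gave a locally private algorithm for facility location with linear facility costs. It has a constant multiplicative factor and an additive term when each of the $n$ locations has $\ln^2 n$ locations nearby. We determine how close to 1 the factor can be when every client's detour is at most $r$. We assume uniform facility costs, privacy budget $\varepsilon\le1$, failure probability $\alpha\le1/10$, and a density $m$ of nearby locations that is at least a large constant times $\ln(n/\alpha)/\varepsilon^2$. Our main result concerns algorithms that publish only capacities, after which clients are routed according to the true demand. On every metric satisfying the density assumption, a Gaussian form of Hall's condition characterizes the optimal spare capacity, up to constant factors in capacity and detour. The lower bound covers interactive protocols, and the Laplace mechanism attains it. On the planar grid, where $m=\Theta(r^2)$, the optimal factor is
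$$1+e^{-\Theta((\varepsilon^2m)^{2/3})}+\Theta\big(\sqrt{\ln(1/\alpha)/n}\,/\varepsilon\big).$$
If the connection function must also be published, as in the original model, the optimal factor on the same grid is $1+\Theta(\sqrt{\ln(n/\alpha)/m}\,/\varepsilon)$ for $m\le n^{1/4}$.

**Keywords:** Local differential privacy · Facility location · Lower bounds · Minimax matching

## 1 Introduction

A planner who builds evacuation shelters pays for every place provided, so the cost of a facility grows with its capacity. Pfisterer, Hillebrand and Suppakitpaisarn [20] model this as follows. Throughout, $x(A)$ denotes $\sum_{i\in A}x_i$.

**Definition 1 (FL-Linear [20]).** An instance consists of a metric $(V,d)$ on $n$ locations, facility costs $f_v\ge0$, and integer client counts $b_v\ge1$. A solution consists of capacities $k_u\ge0$ and a connection function $h:V\to V$ with $b(h^{-1}(u))\le k_u$ for all $u$. Its cost is $\sum_uk_uf_u+\sum_vb_vd(v,h(v))$.

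With $c_v=\min_u(f_u+d(u,v))$, the optimum is $OPT=\sum_vb_vc_v$. We call $f_u+d(u,v)-c_v$ the *detour* of a client at $v$ who is served at $u$.

Under local differential privacy (LDP), the planner sees only randomized reports of the counts. It must buy spare capacity so that all clients are served with probability at least $1-\alpha$.

For the classical facility location problem, Gupta et al. [12] showed that privacy forces an approximation ratio of $\Omega(\sqrt n)$. They introduced the super-set output setting, in which only facilities that receive clients are paid for. That setting was studied further by Esencayi et al. [11] and Manurangsi [19], and under LDP by Cohen-Addad et al. [8].

Pfisterer et al. [20] avoid the super-set assumption. They suppose that every ball of radius $\delta$ contains at least $\gamma^2\ln^2n$ locations. For constant $\varepsilon$ and $\alpha$, their reconnection algorithm has expected cost
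$$(1+O(1/\gamma))\,OPT+O(\delta)\,n\,b_{avg}\tag{1}$$
when it succeeds, where $b_{avg}=b(V)/n$. The proof of their Lemma 2 bounds every detour by $4\delta$. They prove no lower bound.

Their algorithm publishes the connection function. In the classical formulation, only the facilities are published, and the connection cost is that of the best assignment of the true clients. The corresponding rule for FL-Linear lets a full shelter send people to a nearby one. We call this *rerouting*, and we ask how far (1) can be improved with and without it.

### 1.1 Our Contribution

Let $\varepsilon\le1$, $\alpha\le1/10$ and $\ell=\ln(n/\alpha)$, and let facility costs be uniform. We study the *overhead*, which is the spare capacity per client, subject to a bound $r$ on every detour.

Our first result (Theorem 1) concerns rerouting on any metric in which every $\delta$-ball contains at least $C\ell/\varepsilon^2$ locations, with $r\ge4\delta$. It identifies the optimal overhead with a quantity defined by independent Gaussians and the metric. As a consequence, every protocol, however interactive, is matched by the Laplace mechanism with fixed public margins, up to constant factors in overhead and detour.

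We then determine the overhead on the $D$-dimensional grid for $D=1,2$. Put $\mu=\varepsilon^2r^D$, and assume that $\mu\ge C\ell$ and that $r$ is at most the side length.

| Setting | Optimal overhead |
|---|---|
| Published connections, $D=1,2$, $r^D\le n^{1/4}$ | $\Theta(\sqrt{\ell/\mu})$ |
| Rerouting, $D=1$, $r\le n^{1/4}$ | $\Theta(\ell/\mu)$ |
| Rerouting, $D=2$ | $e^{-\Theta(\mu^{2/3})}+\Theta\big(\sqrt{\ln(1/\alpha)/n}\,/\varepsilon\big)$ |

Fix $\varepsilon$, $\alpha$ and $\gamma$, and consider the planar grid at the density of [20], with detours $O(\delta)$. In the original model, the factor in (1) can be lowered to $1+\Theta(1/\sqrt{\ln n})$ and no further. With rerouting, it can be lowered to $1+\Theta(n^{-1/2})$ and no further. A polynomially small overhead is possible exactly when the density is $\Omega(\ln^{3/2}n)$.

Section 7 extends the rerouting upper bounds to arbitrary facility costs. It also shows that a trusted curator obtains overhead $O(1/n)$ already at density $O(\ln n)$, so the planar lower bound is caused by the local model.

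*Related techniques.* The use of Hall's theorem to turn planar bottleneck matching into a discrepancy problem is due to Leighton and Shor [18]; see also [22]. We use the Gaussian form of their estimate, as stated by Ding and Wirth [9], and our exponent $2/3$ derives from it. Our contribution is the reduction, in both directions, between arbitrary private protocols and Gaussian conditions of this kind, together with the resulting trade-offs.

Without privacy, excess supply in spatial matching was studied for average distance by Akbarpour et al. [1] and Kanoria [15]. The $\sqrt n/\varepsilon$ barrier for a single locally private sum is due to [3, 7]. Private overestimates of counts appear in [6].

## 2 Local Differential Privacy

We use the $L_1$ notion of [20].

**Definition 2 ($\varepsilon$-LDP).** A randomized query $\mathcal R$ has budget $\varepsilon'$ if $\Pr[\mathcal R(b)\in S]\le e^{\varepsilon'}\Pr[\mathcal R(b')\in S]$ for all $S$ whenever $|b-b'|=1$. An algorithm is $\varepsilon$-LDP if it accesses the counts only through such queries, possibly chosen adaptively, and the budgets spent at each location sum to at most $\varepsilon$.

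The *transcript* consists of the queries, the answers, the server's coins and the output. Reporting $b_v+\mathrm{Lap}(1/\varepsilon)$ once is $\varepsilon$-LDP [10].

The next lemma is the known universality of randomized response (see [14]). We include a proof that covers interaction.

**Lemma 1.** *Let $b\in\{1,2\}^V$ and $p=e^\varepsilon/(1+e^\varepsilon)$. Independently for each $v$, let $Y_v=b_v$ with probability $p$ and $Y_v=3-b_v$ otherwise. The transcript of any $\varepsilon$-LDP algorithm can be generated from $Y$ alone.*

*Proof.* Let $Q_b$ be the law of the transcript $\tau$. Grouping the answers by location gives $dQ_b/dQ_{\mathbf 1}=\prod_v\rho_v(\tau,b_v)$, where $\rho_v(\tau,1)=1$ and $\rho_v(\tau,2)\in[e^{-\varepsilon},e^\varepsilon]$. Hence the equations
$$\rho_v(\tau,j)=p\,\psi_v(\tau,j)+(1-p)\,\psi_v(\tau,3-j),\qquad j=1,2,$$
have a nonnegative solution $\psi_v$. Put $d\nu_y=\prod_v\psi_v(\tau,y_v)\,dQ_{\mathbf 1}$. Then $Q_b=\sum_y\Pr[Y=y\mid b]\,\nu_y$. The matrix $(\Pr[Y=y\mid b])$ is stochastic and invertible, so every $\nu_y$ has total mass 1. It suffices to sample $\tau$ from $\nu_Y$. ∎

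## 3 Our Setting: FL-Linear with Bounded Detours

### 3.1 Problem Statement

We always assume $0<\varepsilon\le1$ and $0<\alpha\le1/10$. Except in Section 7.1, all facility costs equal some $f>0$. Then $OPT=f\,b(V)$, and a detour is simply the distance traveled.

**Definition 3.** With rerouting, the output is a vector $k\in\mathbb R_{\ge0}^V$. It is *$r$-feasible* for $b$ if the demand of each location can be divided, possibly fractionally, among facilities within distance $r$ without exceeding any capacity. With published connections, the output is a solution $(h,k)$. It is $r$-feasible if it satisfies the constraints of Definition 1 and $d(v,h(v))\le r$ for all $v$.

**Definition 4.** An algorithm is an *$(\eta,r)$-algorithm* if for every $b$ there is a set of *successful* transcripts such that:

- success has probability at least $1-\alpha$;
- every successful output is $r$-feasible for $b$;
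- $E[k(V)\mid\text{success}]\le(1+\eta)\,b(V)$.

We write $\eta^*(r)$ and $\eta_{\rm fix}(r)$ for the infimum of $\eta$ over $\varepsilon$-LDP algorithms with rerouting and with published connections, respectively.

Both functions are non-increasing, and $\eta^*\le\eta_{\rm fix}$.

The overhead corresponds to the multiplicative factor in (1). On success, an $(\eta,r)$-algorithm has expected cost at most $(1+\eta)OPT+r\,n\,b_{avg}$. Conversely, a cost bound $(1+\eta)OPT+\beta\,n\,b_{avg}$ implies overhead at most $\eta+\beta/f$. Since $f$ can be arbitrarily large, our lower bounds apply to the multiplicative factor for any $\beta$ that is independent of $f$.

*Privacy Assumption.* As in [20], only $b$ is private. Every published capacity is paid for, whether it is used or not. The assignment made during rerouting depends on the true counts. It is not part of the output, and we claim no privacy for it.

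### 3.2 Cells and Gaussian Margins

An *$(m,\Delta)$-partition* divides $V$ into cells $P_1,\dots,P_K$, each of diameter at most $\Delta$ and of size between $m$ and $2m$.

If every $\delta$-ball contains at least $m$ locations, then an $(m,4\delta)$-partition exists. Take a maximal set of centers that are pairwise more than $2\delta$ apart, and assign each location to a nearest center. Each class contains the $\delta$-ball of its center and has diameter at most $4\delta$. It remains to split the large classes.

We fix an $(m,\Delta)$-partition, put $\lambda=\varepsilon\sqrt m$, and assume
$$\lambda^2\ge C_0\,\ell.\tag{2}$$
All constants are absolute. We take $C_0$ large enough that each of the finitely many terms of the form $CKe^{-c\lambda^2}$ below is at most $\alpha/4$. Note that $m\ge\lambda^2$.

Two cells are *$r$-adjacent* if they contain locations within distance $r$ of each other. For $A\subseteq[K]$, let $\partial_rA$ be the set of cells outside $A$ that are $r$-adjacent to a cell of $A$, and let $N_r(A)=A\cup\partial_rA$. For $r\ge\Delta$, the ends of a walk with $j\ge1$ steps between $r$-adjacent cells are $2jr$-adjacent.

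For $s\in\mathbb R^K_{\ge0}$, define
$$\mathcal H(r,s)=\{x\in\mathbb R^K:\ |x(A)|\le s(N_r(A))+|\partial_rA|\ \text{ for all }A\subseteq[K]\}.$$
This set is closed, convex and symmetric, and it grows with $r$. Let $g=(g_1,\dots,g_K)$ have independent standard Gaussian coordinates.

**Definition 5.** A vector $s\ge0$ is an *$r$-margin* if $\Pr[g/\lambda\in\mathcal H(r,s)]\ge1-\alpha$. Write $\bar s=s([K])/K$, and let $\Gamma(r)$ be the infimum of $\bar s$ over all $r$-margins.

**Theorem 1.** *There is an integer constant $C_*$ such that, for every metric with an $(m,\Delta)$-partition satisfying (2) and every $r\ge\Delta$,*
$$\eta^*(C_*r)\le C_*\Gamma(r)\qquad\text{and}\qquad\Gamma(C_*r)\le C_*\eta^*(r).$$

The two inequalities follow from Theorems 2 and 3 below.

### 3.3 Tools

We use four known facts. In the first three, $\mathcal H\subseteq\mathbb R^K$ is closed, convex and symmetric.

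**(F1)** (Anderson [2].) If all $|a_i|\le1$, then $\Pr[(a_ig_i)_i\notin\mathcal H]\le\Pr[g\notin\mathcal H]$.

**(F2)** If $\Pr[g\notin\mathcal H]\le9/10$, then $\Pr[g\notin25\mathcal H]\le\Pr[g\notin\mathcal H]/100$.

To see this, choose $a$ with $\Pr[|g_1|>a]=\Pr[g\notin\mathcal H]$, so that $a\ge1/8$. The S-inequality [16] gives $\Pr[g\notin25\mathcal H]\le\Pr[|g_1|>25a]$. The right side is at most $e^{-312a^2}\Pr[|g_1|>a]$.

**(F3)** (Contraction principle [17, Theorem 4.4].) If $\sigma_i$ are independent uniform signs and $|a_i|\le|a_i'|$, then $\Pr[(a_i\sigma_i)_i\notin\mathcal H]\le2\Pr[(a_i'\sigma_i)_i\notin\mathcal H]$.

**(F4)** (Tusnády's inequality; see [5].) A sum $R$ of $t$ independent uniform signs can be coupled with $g_1$ so that $|R-\sqrt t\,g_1|\le2+g_1^2/4$. If $t$ is odd, then $|R|\ge1$, and therefore $\sqrt t\,|g_1|\le6|R|$ whenever $|g_1|\le2\sqrt t$.

The next lemma lets a larger detour absorb a constant factor in the noise.

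**Lemma 2.** *Let $r\ge\Delta$ and let $M$ be a positive integer. If $x\in M\mathcal H(r,s)$ and all $|x_i|\le1/2$, then $x\in\mathcal H(4Mr,Ms)$.*

*Proof.* Given $A$, put $A_0=A$ and $A_{j+1}=N_r(A_j)$. The layers $\partial_rA_j$ for $0\le j<2M$ are disjoint subsets of $\partial_{4Mr}A$. So one of them has size at most $|\partial_{4Mr}A|/(2M)$. For this $j$,
$$\begin{aligned}|x(A)|&\le|x(A_j)|+\tfrac12|A_j\setminus A|\\&\le Ms(A_{j+1})+M|\partial_rA_j|+\tfrac12|\partial_{4Mr}A|\\&\le Ms(N_{4Mr}(A))+|\partial_{4Mr}A|.\qquad∎\end{aligned}$$

## 4 Our Algorithm: Laplace Mechanism with Shared Margins

### 4.1 Description

The algorithm receives $r\ge\Delta$ and an $r$-margin $s$, which depends only on public data.

The vertices of a connected graph can be ordered so that consecutive ones are at most three edges apart [21]. We order each component of the $r$-adjacency graph in this way. Consecutive cells are then $6r$-adjacent.

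> **Algorithm 1**
>
> *Location side.* Each location $v$ sends $b_v'=b_v+\mathrm{Lap}(1/\varepsilon)$.
>
> *Server side.*
> 1. Set $y_i=b'(P_i)+75ms_i$ for each cell. If some $y_i<1$, output zero capacities and stop.
> 2. In each component, let $\Sigma_i$ be the sum of the first $i$ values of $y$, with $\Sigma_0=0$. Give the $i$-th cell the capacity $k_i=\lceil\Sigma_i\rceil-\lceil\Sigma_{i-1}\rceil$.
> 3. Choose $v_i\in P_i$ minimizing $c_{v_i}$. Place the capacity $k_i$ at an optimal facility for $v_i$, which for uniform costs is $v_i$ itself.

### 4.2 Analysis

The algorithm is non-interactive and $\varepsilon$-LDP. Write $B_i=b(P_i)$ and $Z_i=b'(P_i)-B_i$.

A $\mathrm{Lap}(1/\varepsilon)$ variable has the law of $\sqrt{2E}\,g_1/\varepsilon$, where $E$ is an independent exponential variable with mean 1. We may therefore write $Z_i=\sqrt{2W_i}\,g_i/\varepsilon$, where $W_i$ is a sum of at most $2m$ such exponentials. Markov's inequality for $e^{W_i/2}$ gives $\Pr[W_i>4m]\le2^{2m}e^{-2m}\le e^{-m/2}$. This proves the following.

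**Lemma 3.** *Except with probability $Ke^{-m/2}$ over $W$, the $Z_i$ are conditionally independent centered Gaussians with standard deviations at most $3\sqrt m/\varepsilon$.*

**Theorem 2.** *Under (2), Algorithm 1 is a $(79\bar s,609r)$-algorithm. Its capacities are integers, and no individual client has to be split.*

*Proof.* Let $N$ and $\partial$ refer to the radius $600r$.

*The noise.* Condition on a value of $W$ as in Lemma 3. The coordinates of $2Z/m$ have standard deviations at most $6/\lambda$. By (F1) and (F2), we have $2Z/m\in150\mathcal H(r,s)$ except with probability $\alpha/100$. Also, all $|Z_i|\le m/4$ except with probability $2Ke^{-\lambda^2/288}$. By Lemma 2, with probability at least $1-\alpha$ overall,
$$|Z_i|\le m/4\ \text{ for all }i,\qquad|Z(A)|\le75m\,s(N(A))+\tfrac m2|\partial A|\ \text{ for all }A.\tag{3}$$

*Feasibility.* Assume (3). Then $y_i\ge3m/4\ge1$, and
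$$y(N(A))=B(A)+Z(A)+\sum_{i\in\partial A}(B_i+Z_i)+75m\,s(N(A))\ge B(A).$$
By Hall's theorem, the demands $B$ can be assigned fractionally to the supplies $y$ of equal or $600r$-adjacent cells.

For $i\ge2$ we have $\lceil\Sigma_{i-2}\rceil\le\Sigma_{i-1}$, because $y_{i-1}\ge1$. So the interval $(\Sigma_{i-1},\Sigma_i]$ lies in $(\lceil\Sigma_{i-2}\rceil,\lceil\Sigma_i\rceil]$. Hence the supply $y_i$ can be moved into the capacities $k_{i-1}$ and $k_i$, simultaneously for all $i$, with $y_1$ going into $k_1$.

A client at $v$ is thus served by cells $j$ with $d(v,v_j)\le600r+6r+3\Delta\le609r$. Integrality of bipartite flows gives an assignment of whole clients.

*Overhead.* Call a transcript successful if its output is $609r$-feasible. Let $A$ be a union of components. Then $\partial_rA=\emptyset$, so $|g(A)|\le\lambda s(A)$ with probability at least $9/10$. This forces
$$\lambda s(A)\ge\sqrt{|A|}.\tag{4}$$
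In particular, $ms(A)\ge1$ for every component $A$. Rounding adds less than 1 per component, and so at most $ms([K])$ in total. By (4) again,
$$E|Z([K])|\le\sqrt{2n}/\varepsilon\le2m\sqrt K/\lambda\le2ms([K]).$$
Therefore
$$E[k(V)-b(V)\mid\text{success}]\le\Big(76+\frac2{0.9}\Big)ms([K])\le79\,\bar s\,b(V).\qquad∎$$

## 5 Lower Bound for Every Metric

We first reduce an arbitrary protocol to one fixed output that must withstand independent random demand in every cell. Put $w=\lceil1/\varepsilon^2\rceil$ and $q=\lfloor m/w\rfloor$, and let $t$ be the largest odd integer at most $q/8$. By (2),
$$q\ge\lambda^2/4,\qquad t\ge\lambda^2/64,\qquad w\sqrt t/m\ge1/(8\lambda).\tag{5}$$

**Lemma 4.** *Assume (2), and suppose that an $\varepsilon$-LDP $(\eta,r)$-algorithm exists in either model. Then there are a fixed output, a vector $x\in[1,2]^V$, and $t$ disjoint groups of $w$ locations in each cell, with the following properties.*

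1. *The output is $r$-feasible for the fractional demand $x$, and $k(V)-x(V)\le27\eta n$.*
2. *Give each group an independent uniform sign, and obtain $b$ from $x$ by adding half of that sign at every location of the group. Then the output is $r$-feasible for $b$ with probability at least $1-2\alpha$.*

*Proof.* Choose $q$ disjoint groups of size $w$ in each cell. Independently for each group, set all its counts to 1 or all to 2, with equal probability. Set the remaining counts to 1.

By Lemma 1, we may assume that the algorithm sees only $Y$. Let $Q_1,Q_2$ be the two possible laws of $Y$ on one group. Then
$$\sum_y\sqrt{Q_1(y)Q_2(y)}=\cosh(\varepsilon/2)^{-w}\ge e^{-w\varepsilon^2/8}\ge e^{-1/4}.$$
By Cauchy–Schwarz, $\sum_y\min(Q_1(y),Q_2(y))\ge e^{-1/2}/2>1/4$. So $Q_j=\frac14Q+\frac34Q_j'$ for some distributions $Q,Q_1',Q_2'$.

The transcript can therefore be generated by a simulator that learns the value of each group, except that each group is independently *erased* with probability $1/4$. The erasures are independent of the values.

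Let $\mathcal E$ be the event that every cell has at least $t$ erased groups. A Chernoff bound gives $\Pr[\mathcal E^c]\le Ke^{-q/32}<1/4$. On $\mathcal E$, call the first $t$ erased groups of each cell *hidden*. Outside $\mathcal E$, no group is hidden.

Let $\omega$ consist of the erasure pattern, the values of all groups that are not hidden, and the transcript. Given $\omega$, the hidden values are independent and uniform.

The nonnegative variables
$$\Pr[\text{not success}\mid\omega]\qquad\text{and}\qquad E[(k(V)-b(V))\mathbf 1_{\rm success}\mid\omega]$$
have means at most $\alpha$ and $2\eta n$. By Markov's inequality, there is an $\omega\in\mathcal E$ for which they are at most $2\alpha$ and $8\eta n$. Fix this $\omega$ and its output, and let $x=E[b\mid\omega]$. Property 2 follows, with the hidden groups as the groups of the lemma.

Since $2\alpha<1/2$, some sign pattern and its negative are both feasible. Their average is $x$, so $x$ is feasible as well. By symmetry, with probability at least $1/2-2\alpha\ge0.3$ we have both success and $b(V)\le x(V)$. Hence $0.3\,(k(V)-x(V))\le8\eta n$, which gives Property 1. ∎

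Let $R_i$ be the sum of the $t$ signs in cell $i$. Then $b(P_i)-x(P_i)=wR_i/2$.

**Theorem 3.** *Assume (2) and $r\ge\Delta$. If an $\varepsilon$-LDP $(\eta,r)$-algorithm with rerouting exists, then $\Gamma(Cr)\le C\eta$ for an absolute constant $C$.*

*Proof.* Apply Lemma 4 and fix a feasible assignment of $x$. Let $u_i$ be the capacity in cell $i$ that this assignment leaves unused. Then $u([K])\le27\eta n$.

Given $A\subseteq[K]$, let $P_A$ be the union of its cells, and let $X$ be the set of locations within distance $r$ of $P_A$. All demand of $x$ that is served in $X$ originates in cells of $N_{2r}(A)$. Since $x(P_i)\le4m$,
$$k(X)\le u(N_{2r}(A))+x(P_A)+4m|\partial_{2r}A|.$$
Every feasible $b$ satisfies $b(P_A)\le k(X)$. It therefore satisfies
$$wR(A)/2\le u(N_{2r}(A))+4m|\partial_{2r}A|\qquad\text{for all }A.$$
With probability at least $1-4\alpha$, the sign pattern and its negative are both feasible. Thus, for $\mathcal H=\mathcal H(2r,u/(4m))$,
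$$\Pr[wR/(8m)\notin\mathcal H]\le4\alpha.$$

We now pass to Gaussians. Couple $|R_i|$ with $|g_i|$ by (F4), independently for each $i$, and give both the same independent uniform sign. If $|g_i|\le2\sqrt t$, then (5) implies
$$\frac{|g_i|}{384\lambda}\le\frac{|R_i|}{64\lambda\sqrt t}\le\frac{w|R_i|}{8m}.$$
Applying (F3) conditionally on the absolute values gives
$$\Pr[g/\lambda\notin384\mathcal H]\le8\alpha+2Ke^{-2t}\le9\alpha.$$
Put $M=25\cdot384$. By (F2), $\Pr[g/\lambda\notin M\mathcal H]\le9\alpha/100$. Moreover, all $|g_i|\le\lambda/2$ except with probability $2Ke^{-\lambda^2/8}$.

By Lemma 2, $Mu/(4m)$ is an $8Mr$-margin. Since $n\le2mK$, its mean is at most $14M\eta$. ∎

## 6 Tight Bounds on the Line and in the Plane

Let $V=\{1,\dots,L\}^D$ with the $\ell_\infty$ metric, where $D\in\{1,2\}$ and $L$ is a power of two. Put $\mu=\varepsilon^2r^D$. For a sufficiently large constant $C_1$, assume
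$$r\le L\qquad\text{and}\qquad\mu\ge C_1\ell.\tag{6}$$
Since $n\ge\mu$, this also makes $n$ larger than any prescribed constant.

Let $a$ be the power of two with $r/(12C_*)<a\le r/(6C_*)$, and take the cubes of side $a$ as cells. Then $m=a^D$, $\Delta=a$ and $\lambda^2=\Theta(\mu)$, so (2) holds. With $\kappa=12C_*^2$, Theorem 1 gives
$$\Gamma(\kappa a)/C_*\le\eta^*(r)\le C_*\Gamma(6a).\tag{7}$$
The cells form a grid of side $H=L/a$. Neighboring cells are $a$-adjacent, and $\kappa a$-adjacent cells differ by at most $\kappa$ in each coordinate.

**Lemma 5.** *Let $z=\sqrt\ell/2$ and let $n$ be sufficiently large. Among at least $n^{1/3}$ independent events, each of probability at least $\Pr[|g_1|>z]/8$, some event occurs with probability greater than $2\alpha$.*

*Proof.* For large $z$, we have $\Pr[|g_1|>z]\ge e^{-z^2}=(\alpha/n)^{1/4}$. So the probabilities sum to at least $n^{1/12}\alpha/8\ge10\alpha$. Finally, $1-e^{-10\alpha}>2\alpha$ for $\alpha\le1/10$. ∎

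### 6.1 Published Connections

**Theorem 4.** *Under (6), if $D\in\{1,2\}$ and $r^D\le n^{1/4}$, then $\eta_{\rm fix}(r)=\Theta(\sqrt{\ell/\mu})$.*

*Proof. Upper bound.* Connect each cell to one of its locations, with capacity $\max\{0,\,b'(P_i)+6\sqrt{m\ell}/\varepsilon\}$. By Lemma 3 and a union bound, this is feasible with probability at least $1-\alpha$. Conditional on feasibility, the expected spare capacity is at most
$$6K\sqrt{m\ell}/\varepsilon+\sqrt{2n}/(0.9\varepsilon)=O(n\sqrt\ell/\lambda).$$

*Lower bound.* Take $(h,k)$ and $x$ from Lemma 4. Put $u_v=k_v-x(h^{-1}(v))\ge0$, so that $u(V)\le27\eta n$.

For each cell, let $X_i=h(P_i)$ and $T_i=h^{-1}(X_i)$. The set $T_i$ contains $P_i$ and lies within distance $2r\le2\kappa a$ of it. Select the cells whose coordinates are all congruent to 1 modulo $4\kappa+1$. Their number is $J=\Omega(K)$, and $J\ge2n^{1/3}$ because $K\ge n^{3/4}$. For selected cells, the sets $T_i$ meet disjoint families of cells, and the sets $X_i$ are disjoint.

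Feasibility requires $b(T_i)-x(T_i)\le u(X_i)$. The left side is $wR_i/2$ plus an independent symmetric variable. Suppose that $u(X_i)<w\sqrt t\,z/12$. By (F4), the requirement then fails with probability at least
$$\tfrac14\Pr[|R_i|\ge\sqrt t\,z/6]\ge\tfrac14\Pr[z<|g_1|\le2\sqrt t\,]\ge\tfrac18\Pr[|g_1|>z],$$
where we used $\sqrt t\ge z\ge1$.

These failures are independent across selected cells. By Lemmas 4 and 5, at least $J/2$ selected cells have $u(X_i)\ge w\sqrt t\,z/12$. With (5), this gives $27\eta n=\Omega(Kmz/\lambda)$, that is, $\eta=\Omega(\sqrt\ell/\lambda)$. ∎

### 6.2 Rerouting on Connected Metrics and on the Line

**Theorem 5.**

*(a) Consider any metric with an $(m,\Delta)$-partition that satisfies (2) and has a connected $\Delta$-adjacency graph. Then the constant vector $s_i=2\ell/\lambda^2+1/(2K)$ is a $6\Delta$-margin. Hence $\eta^*(C\Delta)=O(\ell/(\varepsilon^2m)+m/n)$.*

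*(b) Under (6), if $D=1$ and $r\le n^{1/4}$, then $\eta^*(r)=\Theta(\ell/\mu)$.*

*Proof.* (a) Order the cells so that consecutive ones are $6\Delta$-adjacent. There are at most $K^2$ runs of consecutive cells. With probability at least $1-\alpha$, every run $I$ satisfies
$$|g(I)|\le2\sqrt{|I|\ell}\le\lambda/2+2|I|\ell/\lambda.$$
A set $A\ne[K]$ has at most $2|\partial_{6\Delta}A|$ maximal runs. Summing over them gives $|g(A)|/\lambda\le|\partial_{6\Delta}A|+2|A|\ell/\lambda^2$. For $A=[K]$, the term $1/(2K)$ pays for the single run. The bound on $\eta^*$ follows from Theorem 2.

(b) The upper bound follows from (a) and (7), since $a/n\le\ell/\lambda^2$.

For the lower bound, let $s$ be a $\kappa a$-margin, and put $j=\lceil(4\kappa\lambda/z)^2\rceil=\Theta(\lambda^2/\ell)$. We have $2\kappa\le j=O(n^{1/4})$ and $K\ge n^{3/4}$. So there are $J\ge K/(4j)\ge2n^{1/3}$ disjoint segments of $j+2\kappa$ cells.

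Let $I$ consist of the middle $j$ cells of a segment. Then $N_{\kappa a}(I)$ lies in the segment, and $|\partial_{\kappa a}I|\le2\kappa$. If the segment has $s$-mass at most $2\kappa$, the constraint for $I$ fails whenever $|g(I)|>z\sqrt j\ge4\kappa\lambda$. By Lemma 5, at least $J/2$ segments have mass greater than $2\kappa$. Hence $\bar s\ge\kappa/(4j)=\Omega(\ell/\mu)$, and (7) completes the proof. ∎

### 6.3 Rerouting in the Plane

For a finite set $A\subset\mathbb Z^2$, let $\mathrm{per}(A)$ be the number of lattice edges with exactly one endpoint in $A$. Extend $g$ to independent standard Gaussians on $\mathbb Z^2$. Let $S_M$ be the maximum of $g(A)/\mathrm{per}(A)$ over connected sets $A\subseteq[-M,M]^2$ that contain the origin. Ding and Wirth [9, Theorem 1.6] prove the following bound, which they trace to [18, 22]:
$$c\,(\ln M)^{3/4}\le E[S_M]\le C\,(\ln M)^{3/4}\qquad(M\ge3).\tag{8}$$
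Since $\mathrm{per}(A)\ge4\sqrt{|A|}$, the variable $S_M$ is a $\frac14$-Lipschitz function of $g$. By Gaussian concentration, each one-sided deviation of size $\theta$ from its mean has probability at most $e^{-8\theta^2}$.

For a square $T$, let $e_T(A)$ count the edges inside $T$ with exactly one endpoint in $A$.

**Lemma 6.** *If $T$ is a $Q\times Q$ square, $A\subseteq T$ and $|A|\le Q^2/2$, then $\mathrm{per}(A)\le9e_T(A)$.*

*Proof.* Each row or column that meets $A$ contributes at most two edges leaving $T$. If $A$ contains no full row or column, each of these lines also contributes to $e_T(A)$. Then $\mathrm{per}(A)\le3e_T(A)$.

If $A$ contains a full row, then it meets every column and contains at most $Q/2$ of them. So $e_T(A)\ge Q/2$, while at most $4Q$ edges leave $T$. The case of a full column is symmetric. ∎

**Theorem 6.** *Let $D=2$ and $\varphi=\sqrt{\ln(1/\alpha)/n}\,/\varepsilon$. Under (6),*
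$$c\big(e^{-C\mu^{2/3}}+\varphi\big)\le\eta^*(r)\le C\big(e^{-c\mu^{2/3}}+\varphi\big).$$

*Proof. Upper bound.* Let $Q$ be the largest power of two that is at most $\min\{H,e^{c_1\lambda^{4/3}}\}$. By (8), we can choose the constant $c_1>0$ so that $E[S_Q]\le\lambda/72$. For large $C_1$ we have $Q\ge4$. Tile the grid of cells by $Q\times Q$ squares.

Apply concentration of $S_Q$ with $\theta=\lambda/72$, centered at each of the $K$ cells, for both $g$ and $-g$. With probability at least $1-\alpha/2$, every connected subset $A$ of a tile satisfies
$$|g(A)|\le\lambda\,\mathrm{per}(A)/36.$$
Perimeter is additive over connected components, so this extends to all subsets of tiles.

Define the constant vector
$$s_i=\bar s=\frac2{\lambda Q}\sqrt{2\ln\frac{4K}{Q^2\alpha}}.$$
With probability at least $1-\alpha/2$, every tile $T$ satisfies $|g(T)|\le\lambda\bar sQ^2/2$. Assume both events, and let $A$ be a subset of a tile $T$.

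- If $|A|\le Q^2/2$, then Lemma 6 gives $|g(A)|\le\lambda e_T(A)/4$.
- Otherwise, $|g(A)|\le|g(T)|+|g(T\setminus A)|\le\lambda(\bar s|A|+e_T(A)/4)$.

For an arbitrary $A\subseteq[K]$, sum these bounds over the tiles and use $\sum_Te_T(A)\le4|\partial_aA|$. This shows that $s$ is an $a$-margin.

If $Q=H$, then $\lambda Q=\varepsilon\sqrt n$ and $\bar s=O(\varphi)$. Otherwise, (2) gives $\bar s\le1/Q\le2e^{-c_1\lambda^{4/3}}$. The upper bound now follows from (7).

*Lower bound.* Let $s$ be a $\kappa a$-margin. The constraint for $A=[K]$ says that $\Pr[|g_1|>\lambda\sqrt K\,\bar s]\le\alpha$. Since $\lambda\sqrt K=\varepsilon\sqrt n$, we obtain $\bar s=\Omega(\varphi)$.

Next, put $\kappa'=(2\kappa+1)^2$. Every cell of $\partial_{\kappa a}A$ lies within $\ell_\infty$-distance $\kappa$ of the inner endpoint of a boundary edge of $A$. Hence $|\partial_{\kappa a}A|\le\kappa'\,\mathrm{per}(A)$.

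By (8), there is a constant $C_2$ such that $M=\lceil e^{C_2\lambda^{4/3}}\rceil$ satisfies $E[S_M]\ge(\kappa'+1)\lambda+1$. By concentration,
$$\Pr[S_M>(\kappa'+1)\lambda]\ge1-e^{-8}>\alpha.\tag{9}$$

Put $Q=2(M+\kappa)+1$. We claim that every $Q\times Q$ square of cells has $s$-mass greater than 1. Suppose that some square does not. For every nonempty subset $A$ of its central copy of $[-M,M]^2$, the set $N_{\kappa a}(A)$ stays inside the square. So with probability at least $1-\alpha$, all such $A$ satisfy
$$g(A)\le\lambda(1+\kappa'\,\mathrm{per}(A))\le(\kappa'+1)\lambda\,\mathrm{per}(A).$$
This contradicts (9).

If $Q\le H$, there are at least $K/(4Q^2)$ disjoint such squares, so $\bar s\ge1/(4Q^2)$. If $Q>H$, then (4) gives $\bar s\ge1/(\lambda H)\ge1/(\lambda Q)$. In both cases $\bar s\ge e^{-O(\lambda^{4/3})}$. Together with $\bar s=\Omega(\varphi)$ and (7), this proves the lower bound. ∎

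**Corollary 1.** *Fix $\varepsilon$ and $\alpha$. On the planar grid with $r\le L$, we have $\eta^*(r)\le n^{-\Omega(1)}$ if and only if $r^2=\Omega(\ln^{3/2}n)$. Once $r^2$ exceeds a sufficiently large multiple of $\ln^{3/2}n$, we have $\eta^*(r)=\Theta(n^{-1/2})$.*

*Proof.* Apply Theorem 6. For $r$ below the range of (6), monotonicity gives $\eta^*(r)\ge e^{-O(\ln^{2/3}n)}$. ∎

## 7 Additional Theoretical Results

### 7.1 Arbitrary Facility Costs

The margins constructed in Theorems 5 and 6 are constant vectors with entries at most 1. For such margins, Algorithm 1 has a guarantee of the form (1) for all facility costs.

**Theorem 7.** *Assume (2) and $r\ge\Delta$, and let $s$ be a constant $r$-margin with $\bar s\le1$. For arbitrary facility costs, with probability at least $1-\alpha$, the capacities of Algorithm 1 admit an assignment with all detours $O(r)$ and total cost at most*
$$(1+151\bar s)\,OPT+O(r)\,n\,b_{avg}.$$

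*Proof.* Assume (3), and use the assignment from Theorem 2. Let $\pi_i=c_{v_i}$, and let $o_i$ be the facility chosen for cell $i$, so that $f_{o_i}+d(o_i,v_i)=\pi_i$.

The function $v\mapsto c_v$ is 1-Lipschitz. A client at $v$ served by cell $i$ therefore has detour at most $2d(v,v_i)\le1218r$. The total cost is at most $\sum_i\pi_ik_i+609r\,b(V)$.

Rounding adds less than 1 for each maximal run of a set $A$ in the orders of Section 4.1. Each such run is a whole component or is next to a cell of $\partial A$, where $\partial=\partial_{600r}$. By (4), there are at most $m\bar s|A|+2|\partial A|$ runs. Together with (3), this gives
$$k(A)\le B(A)+151m\bar s|A|+78m|\partial A|.$$
Integrate this inequality over the level sets $A_\theta=\{i:\pi_i>\theta\}$ for $\theta\ge0$. A cell $i$ lies in $\partial A_\theta$ only if $\pi_i\le\theta<\pi_i+602r$. Hence
$$\sum_i\pi_ik_i\le\sum_i\pi_iB_i+151\bar s\,m\sum_i\pi_i+O(rmK).$$
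Finally, $m\sum_i\pi_i\le\sum_i\pi_iB_i\le OPT$ and $mK\le n$. ∎

### 7.2 A Trusted Curator

A trusted curator sees $b$. Its output must be $\varepsilon$-differentially private with respect to changing one count by 1. The following mechanism is a hierarchical one in the style of [4, 13].

**Theorem 8.** *On the planar grid, suppose that $r\le L$ and $\varepsilon r^2\ge C\ell$ for a sufficiently large constant $C$. Then a trusted curator has an $(\eta,r)$-algorithm with rerouting and $\eta=O(\ln(1/\alpha)/(\varepsilon n))$.*

*Proof.* Use square cells whose side $a$ is a power of two in $(r/20,r/10]$. For each dyadic square $T$ of cells with side $2^j<L/a$, draw $\xi_T\sim\mathrm{Lap}(7\cdot2^{j/2}/\varepsilon)$, and let $T'$ be the parent of $T$. Also draw $\xi\sim\mathrm{Lap}(2/\varepsilon)$. Put
$$y=\Big(b(V)+\xi+\frac2\varepsilon\ln\frac2\alpha\Big)\frac{\mathbf 1}K+\sum_T(B(T)+\xi_T)\Big(\frac{\mathbf 1_T}{|T|}-\frac{\mathbf 1_{T'}}{|T'|}\Big).$$
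This is $\varepsilon$-differentially private, since $\frac12+\frac17\sum_{j\ge0}2^{-j/2}<1$. Without the noise and the logarithmic margin, the expression telescopes to $B$.

Apply Lemma 6 to the smaller of $A\cap T'$ and $T'\setminus A$. That set has at most $2^j$ times as many cells as its perimeter, so
$$\left|\frac{|A\cap T|}{|T|}-\frac{|A\cap T'|}{|T'|}\right|\le\frac{9e_{T'}(A)}{2^j}.$$
With probability at least $1-\alpha$, we have $\xi\ge-\frac2\varepsilon\ln\frac2\alpha$ and $|\xi_T|\le14\cdot2^{j/2}\ell/\varepsilon$ for all $T$. Summing over $T$ then gives a convergent geometric series in $j$, and for all $A$,
$$y(A)\ge B(A)-O(\ell/\varepsilon)|\partial_aA|\ge B(A)-\tfrac m{32}|\partial_aA|.$$
Each cell is $a$-adjacent to at most eight others, so $y_i\ge3m/4$. Hence $y(N_a(A))\ge B(A)$ for all $A$.

Round $y$ as in Algorithm 1, and output zero capacities if some $y_i<1$. As in Theorem 2, the result is $10a$-feasible on the event above. Whenever the output is feasible, its spare capacity is at most $\xi+\frac2\varepsilon\ln\frac2\alpha+1$. The conditional expectation of this quantity is $O(\ln(1/\alpha)/\varepsilon)$. ∎

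For fixed $\varepsilon$ and $\alpha$, let $r^2$ be a large multiple of $\ln n$. The curator then has overhead $O(1/n)$, while the optimal overhead under LDP is $e^{-\Theta(\ln^{2/3}n)}$.

## 8 Conclusion and Future Works

With uniform costs and density at least $C\ell/\varepsilon^2$, a Gaussian Hall condition determines the spare capacity that locally private facility location needs when clients can be rerouted. On the planar grid, rerouting turns an overhead that decays like the inverse square root of the density into one that decays like a stretched exponential, until it reaches the error of estimating the total demand.

Several questions remain. Our lower bounds require a bound on every detour, which the algorithm of [20] satisfies, and they do not cover algorithms that control only the average detour. We have not determined the overhead at lower densities or given an efficient way to find near-optimal margins on general metrics. Our constants are also far too large for practice. Finally, it would be useful to know how much of the gain survives when rerouting must be carried out with limited coordination between facilities.
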